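\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\pv}{p_{\mathrm{vol}}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{exa}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{Complete Asymptotic Expansion of the Normalized Maximum Likelihood Code-Length on Riemannian Data Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fukuzawa, Suzuki and Yamanishi defined a normalized maximum likelihood code-length for data on a Riemannian manifold (Rm-NML) and computed its parametric complexity up to $o(1)$. Higher-order terms are known for exponential families, but basic models on curved spaces, such as the hyperbolic Gaussian distribution, are not of this type. We expand the parametric complexity to every order for regular i.i.d.\ models, with no exponential structure and only two parameter derivatives. The parameter space may be any compact connected manifold with corners. The $1/n$ term is given in closed form by the mean curvature of the Hellinger embedding, Efron's curvature and the Amari--Chentsov tensor. When all data sequences are encoded, the boundary of the parameter space adds a series in $n^{-1/2}$, whose first two terms we also determine. The Cram\'er condition behind the expansion holds automatically for smooth densities on connected data spaces, and without it the remainder is still $O(1/n)$. As an application, we evaluate the correction for the Gaussian distribution on hyperbolic space.
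\end{abstract}

\section{Introduction}
\IEEEPARstart{H}{yperbolic} spaces, spheres and spaces of positive definite matrices are now common data spaces, and models on them have to be compared. The Minimum Description Length (MDL) principle does this through the Normalized Maximum Likelihood (NML) code-length, which attains the minimax regret \cite{shtarkov}. Fukuzawa, Suzuki and Yamanishi \cite{FSY} gave a coordinate-invariant version, the Rm-NML. Their main theorem extends Rissanen's formula \cite{rissanen} for the normalizing constant, or parametric complexity (PC). For $n$ observations and $k$ parameters it reads
\begin{equation}\label{eq:riss}
\log\C_n=\frac k2\log\frac n{2\pi}+\log\int\sqrt{\det I(\theta)}\,d\theta+o(1),
\end{equation}
where $I$ is the Fisher information. Three problems remain.
\begin{enumerate}
\item The size and the form of the remainder are unknown. The expansion of Dowty \cite{dowty} needs an exponential family, so it does not apply to the hyperbolic Gaussian distribution.
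\item A finite PC can be obtained by restricting either the data or the parameters. Formula \eqref{eq:riss} does not distinguish the two codes.
\item The hypotheses include uniform asymptotic normality of the maximum likelihood estimator (MLE), a bound on the observed information for every encoded sequence, and a single chart on the parameter space. The first is hard to verify, and the other two fail in simple models.
\end{enumerate}

We settle these problems for regular i.i.d.\ models. Theorem~\ref{thm:main} gives a complete expansion of the PC, in powers of $1/n$ when the data are restricted and in powers of $n^{-1/2}$ when the parameters are restricted. All terms through order $1/n$ are explicit geometric quantities, and all hypotheses concern a single observation. On homogeneous spaces, the factorization of the PC found in \cite{FSY} persists to every order (Theorem~\ref{thm:hom}).

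The proof adds a small random linear term to the log-likelihood. This changes the PC negligibly and turns it into an integral of moments of the score and the observed information. The MLE itself is never expanded, which is why two derivatives suffice at every order.

\subsection{Related research}
The closest result is that of Dowty (2015) \cite{dowty}. He expanded the data-restricted PC to all orders for natural exponential families satisfying Cram\'er's condition, using the fact that the MLE is a sufficient sample mean. He remarked that the geometric meaning of the coefficients was unclear. Part 1) of Theorem~\ref{thm:main} removes the restriction to exponential families and supplies such a meaning for the first coefficient. For general smooth families, Takeuchi and Barron (2024) \cite{TB} obtain \eqref{eq:riss} by Bayes mixtures. Mera, Mateus and Carvalho (2020) \cite{MMC} propose a scalar curvature correction. It comes from a Laplace approximation of the Jeffreys mixture and is not the $1/n$ term of the PC; see Example~\ref{ex:exp}.

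Boundary terms are known for particular models. Szpankowski (1998) \cite{szp} expanded the PC of the full multinomial model, whose singular boundary lies outside our setting. Mourtada (2023) \cite{mourtada} showed that the PC of a Gaussian location model on a convex body is exactly a weighted sum of intrinsic volumes. Part 2) of Theorem~\ref{thm:main} is an asymptotic counterpart of that identity for general regular models.

Several ingredients of our proof are borrowed. The density of the MLE was expressed through the score and the determinant of the observed information by Skovgaard \cite{skov}; see also \cite{HA}. Fourier and coarea formulas for the PC appear in \cite{SY,SFY}. Drmota, Jacquet and Szpankowski (2026) \cite{DJS}, following earlier work cited there, combine the change of variables given by the score with Fourier inversion and a term-by-term expansion of the determinant. They obtain the leading term of the PC for binary regression with growing weights, and we use the same three devices. The decomposition over faces is that of tube formulas \cite{AT}, and the treatment of characteristic functions is that of Edgeworth expansions \cite{BR}. What we add is a localized and smoothed form of these arguments, accurate to every order without global concavity, and the computation of the coefficients.

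\subsection{Organization}
Section~\ref{sec:pre} recalls the Rm-NML and the geometric quantities we need. Section~\ref{sec:main} states the general results, Section~\ref{sec:hyp} treats hyperbolic space, and Section~\ref{sec:con} lists what remains open. All proofs are in the appendices.

\section{Preliminary}\label{sec:pre}
\subsection{Riemannian manifold NML}
Logarithms are natural. Let $\mathcal X$ be a measurable subset of a Riemannian manifold $\mathcal M$. Let $\pv(x\mid\theta)$, $\theta\in\Theta$, be probability densities on $\mathcal X$ with respect to the volume measure, and put $\pv(x^n\mid\theta)=\prod_i\pv(x_i\mid\theta)$.

The parameter space $\Theta$ is a compact connected smooth manifold with corners, of dimension $k\ge1$. Its charts take values in the orthant $\mathcal O=(-\infty,0]^k$. We write $\Theta_q$ for the set of points with exactly $q$ vanishing coordinates. Thus $\Theta_0$ is the interior and $\Theta_1$ is the smooth part of the boundary, which may be empty. We fix an auxiliary smooth metric on $\Theta$, whose choice is immaterial.

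\begin{dfn}[Rm-NML and PC \cite{FSY}]
Let $\hat\theta=\hat\theta(x^n)$ be a measurable maximizer of the likelihood over $\Theta$. For a Borel set $B\subset\Theta$, put
\begin{equation}
\C_n(B)=\int_{\hat\theta(x^n)\in B}\pv(x^n\mid\hat\theta)\,d\vol(x^n).
\end{equation}
The Rm-NML code-length of a sequence with $\hat\theta\in B$ is $\mathcal L_B(x^n)=-\log\pv(x^n\mid\hat\theta)+\log\C_n(B)$.
\end{dfn}

The choice $B=\Theta$ encodes all sequences. A smaller $B$ gives the restriction of the data space used in \cite{FSY,rissanen,dowty}. We call $B$ \emph{admissible} if it has positive volume, its closure lies in $\Theta_0$, and the $t$-neighborhood of $\partial B$ has volume $O(t)$. Every compact Lipschitz domain in $\Theta_0$ is admissible.

\subsection{Geometry of the model}
Write $\ell=\log\pv(x\mid\theta)$ and, in a chart,
\[
s_a=\partial_a\ell,\qquad h_{ab}=-\partial_a\partial_b\ell,\qquad I_{ab}=\E_\theta[s_as_b],\qquad T_{abc}=\E_\theta[s_as_bs_c].
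\]
Here $I$ is the Fisher metric and $T$ is the Amari--Chentsov tensor \cite{AN}. Let $\Pi$ be the orthogonal projection of $L^2(P_\theta)$ onto the complement of the span of $1,s_1,\dots,s_k$. In coordinates with $I(\theta)=\Id$, put
\begin{equation}
A_{ab}=\Pi(\partial_a\partial_b\ell),\qquad \eta=\sum_a\Pi\big(\partial_a^2\ell+\tfrac12s_a^2\big),
\end{equation}
and
\[
\|A\|^2=\sum_{a,b}\E_\theta A_{ab}^2,\qquad \|\eta\|^2=\E_\theta\eta^2,\qquad \|T\|^2=\sum_{a,b,c}T_{abc}^2 .
\]
These numbers do not depend on the coordinates. The first is Efron's squared statistical curvature \cite{efron}, which vanishes for exponential families. Since $\partial_a\partial_b(2\sqrt{\pv})=\sqrt{\pv}\,(\partial_a\partial_b\ell+\frac12s_as_b)$, the second is the squared length of the mean curvature vector of the Hellinger embedding $\theta\mapsto2\sqrt{\pv(\cdot\mid\theta)}$ in the sphere of radius 2 of $L^2$. Mean curvature always means the trace of the second fundamental form.

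The following objects refer to the Fisher metric. We write $V,V_1,V_2$ for the Riemannian measures on $\Theta_0,\Theta_1,\Theta_2$. On $\Theta_1$, $\nu$ is the outward unit normal and $\kappa$ is the mean curvature, taken positive for a Euclidean ball. On $\Theta_2$, $\alpha$ is the angle between the outward normals of the two adjacent faces.

\section{Calculation of PC on Riemannian manifolds}\label{sec:main}
\subsection{Asymptotic expansion to all orders}
We use the following conditions.
\begin{itemize}
\item[(C1)] The densities are positive and measurable in $x$, and $\ell$ is $C^2$ on $\Theta$ for each $x\in\mathcal X$. Distinct parameters give distinct distributions.
\item[(C2)] There is a measurable $M(x)\ge1$ such that $|\nabla_\theta\ell|+|\nabla_\theta^2\ell|\le M(x)$ on $\Theta$ and $\sup_\theta\E_\theta M^q<\infty$ for every $q$.
\item[(C3)] $I(\theta)$ is positive definite for every $\theta\in\Theta$.
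\item[(C4)] (Cram\'er's condition.) For each $\delta>0$, the supremum of $|\E_\theta e^{it\cdot s}|$ over $\theta\in\Theta$ and tangent vectors $t$ at $\theta$ with $|t|\ge\delta$ is less than 1.
\end{itemize}

\begin{thm}[Complete expansion of PC]\label{thm:main}
Assume (C1)--(C4).
\begin{enumerate}
\item There are continuous coordinate-invariant functions $a_0=1,a_1,a_2,\dots$ on $\Theta_0$ such that, for every admissible $B$ and every $N\ge1$,
\begin{equation}\label{eq:int}
\C_n(B)=\Big(\frac n{2\pi}\Big)^{k/2}\bigg[\sum_{j<N}\frac1{n^j}\int_Ba_j\,dV+O(n^{-N})\bigg].
\end{equation}
The value $a_j(\theta)$ is determined by finitely many joint moments of $(s,h)$ at $\theta$, and
\begin{equation}\label{eq:a1}
a_1=\frac12\|\eta\|^2-\frac12\|A\|^2-\frac1{12}\|T\|^2-\frac k4 .
\end{equation}
\item There are constants $c_j$ such that, for every $N\ge1$,
\begin{equation}\label{eq:full}
\C_n(\Theta)=\Big(\frac n{2\pi}\Big)^{k/2}\bigg[\sum_{j<N}\frac{c_j}{n^{j/2}}+O(n^{-N/2})\bigg].
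\end{equation}
The first three are $c_0=V(\Theta)$, $c_1=\sqrt{\pi/2}\;V_1(\Theta_1)$ and
\begin{equation}\label{eq:c2}
c_2=\int_{\Theta_0}a_1\,dV+\int_{\Theta_1}\Big(\kappa-\frac16T(\nu,\nu,\nu)\Big)dV_1+\int_{\Theta_2}\alpha\,dV_2 .
\end{equation}
\item If (C4) is dropped, \eqref{eq:int} still holds with $N=1$ and \eqref{eq:full} with $N=2$. In both cases the relative error is $O(1/n)$.
\end{enumerate}
\end{thm}
The expansion is proved in Appendices~\ref{ap:loc}--\ref{ap:exp}, which also give a recipe for every coefficient. The displayed coefficients are computed in Appendix~\ref{ap:coef}. Taking logarithms gives the code-lengths.

\begin{cor}[The Rm-NML code-length]
Under (C1)--(C4), for admissible $B$,
\[
\mathcal L_B(x^n)=-\log\pv(x^n\mid\hat\theta)+\frac k2\log\frac n{2\pi}+\log V(B)+\frac1{nV(B)}\int_Ba_1\,dV+O(n^{-2}).
\]
Under (C1)--(C3),
\[
\mathcal L_\Theta(x^n)=-\log\pv(x^n\mid\hat\theta)+\frac k2\log\frac n{2\pi}+\log V(\Theta)+\sqrt{\frac\pi{2n}}\,\frac{V_1(\Theta_1)}{V(\Theta)}+O(n^{-1}).
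\]
The remainders do not depend on $x^n$.
\end{cor}

Theorem~\ref{thm:main} uses the data space only through its measure, so it holds on any $\sigma$-finite measure space. The manifold structure makes (C4) automatic.

\begin{proposition}[Cram\'er's condition on connected data spaces]\label{prop:cramer}
Let $\mathcal X$ be open and connected. Suppose that $\pv$ is continuous in $(x,\theta)$ and that $s$ has $x$-derivatives that are continuous in $(x,\theta)$. Then (C1)--(C3) imply (C4).
\end{proposition}
The proof is in Appendix~\ref{ap:ver}. In particular, on a compact connected $\mathcal M$, Theorem~\ref{thm:main} applies to every identifiable family with a positive jointly smooth density and nondegenerate Fisher information.

\begin{exa}[Exponential families]\label{ex:exp}
Here $A=0$, and \eqref{eq:a1} reduces to Dowty's coefficient $F_1$ \cite[Theorem 2]{dowty}, as \eqref{eq:a1raw} below shows. For the exponential distribution, $a_1=-1/12$. The scalar curvature of a one-parameter model is zero, so $a_1$ is not a universal multiple of it.
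\end{exa}

\begin{exa}[Curved Gaussian models]
Let $x$ be Gaussian in $\R^D$ with identity covariance and mean in a closed connected submanifold $\Theta$, with second fundamental form $\mathrm{II}$. Then $T=0$, $\|A\|^2=|\mathrm{II}|^2$ and $\|\eta\|^2=|\tr\mathrm{II}|^2+k/2$. By the Gauss equation, $a_1$ is half the scalar curvature of $\Theta$, in agreement with Weyl's tube formula \cite{AT}. Already for a circle, the observed information is unbounded and no single chart covers $\Theta$, so \cite[Theorem 4]{FSY} does not apply.
\end{exa}

\begin{remark}[The hypotheses]
Condition (C4) cannot be omitted from part 1). For the Bernoulli model with $\Theta=[1/4,3/4]$ and $B=[1/3,2/3]$, the Stirling and Euler--Maclaurin formulas give a $1/n$ term that depends on $n$ modulo 3. Also, our conditions are not a subset of those in \cite{FSY,rissanen}. We drop the three hypotheses listed in the Introduction, but we require independence and the moment bound (C2).
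\end{remark}

\subsection{Simplification on homogeneous spaces}
Following \cite{FSY}, a family on $\mathcal X=\mathcal M$ is \emph{distance-determined} if $\pv(x\mid\mu,\gamma)=f(d(x,\mu)^2,\gamma)$ with $\mu\in\mathcal M$ and $\gamma\in\Gamma\subset\R^m$. On symmetric spaces, \cite[Theorem 6]{FSY} splits the volume of the range of $\mu$ off the leading term of the PC. This extends to all orders and to all homogeneous spaces.

\begin{thm}[Factorization to all orders]\label{thm:hom}
Let $\mathcal M$ be a Riemannian homogeneous space of dimension $D$. Suppose that a distance-determined family satisfies (C1)--(C4) on a $(D+m)$-dimensional $\Theta\subset\mathcal M\times\Gamma$, and let $B=B_0\times\Gamma_0$ be admissible. Then, on $B$, each $a_j$ depends only on $\gamma$, and $dV=v(\gamma)\,d\vol(\mu)\,d\gamma$ for some function $v$. For every $N\ge1$,
\begin{equation}\label{eq:hom}
\log\C_n(B)=\frac{D+m}2\log\frac n{2\pi}+\log\vol(B_0)+\log\int_{\Gamma_0}v(\gamma)\sum_{j<N}\frac{a_j(\gamma)}{n^j}\,d\gamma+O(n^{-N}).
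\end{equation}
\end{thm}

The main example is the Riemannian Gaussian distribution (R-GD) \cite{said}, with density $\xi(\sigma)^{-1}\exp(-d(x,\mu)^2/2\sigma^2)$.

\begin{proposition}[Validity for the R-GD]\label{prop:rgd}
Let $\mathcal M$ be homogeneous, simply connected and nonpositively curved. Let $\Theta$ be the product of a closed geodesic ball and a compact interval in $(0,\infty)$. Then the R-GD satisfies (C1)--(C4). Moreover, a point of $\Theta_0$ is the MLE over $\Theta$ if and only if it is the MLE over $\mathcal M\times(0,\infty)$.
\end{proposition}
This covers all symmetric spaces of noncompact type, as well as the positive definite matrices with the affine-invariant metric. Both statements are proved in Appendix~\ref{ap:ver}.

\section{Example: Gaussian distributions on hyperbolic space}\label{sec:hyp}
Consider the R-GD on the hyperbolic space $\mathcal H^D$ of curvature $-1$, with $D\ge2$. Put $r=d(x,\mu)$. The cumulants of $r^2/\sigma^2$ are
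\[
\chi_j(\sigma)=\sigma^{-2j}\Big(\sigma^3\frac d{d\sigma}\Big)^j\log\xi(\sigma),\qquad \xi(\sigma)\propto\int_0^\infty e^{-r^2/2\sigma^2}\sinh^{D-1}r\,dr .
\]
We also put
\[
\omega(\sigma)=\operatorname{Var}(r\coth r),\qquad \iota(\sigma)=\frac{\chi_1}{D\sigma^2},\qquad v(\sigma)=\iota^{D/2}\frac{\sqrt{\chi_2}}\sigma .
\]
Let $\mathrm V_{\mathcal H}(R)$ be the volume of a ball of radius $R$. Integrals in $\sigma$ run over $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$.

\begin{cor}[PC of the hyperbolic Gaussian distribution]\label{cor:hyp}
Restrict the data, as in \cite{FSY}, by $d(\hat\mu,o)\le R$ and $\sigma_{\min}\le\hat\sigma\le\sigma_{\max}$. Then the PC has the complete expansion \eqref{eq:hom}. In particular,
\begin{equation}\label{eq:hyp}
\log\C_n=\frac{D+1}2\log\frac n{2\pi}+\log\mathrm V_{\mathcal H}(R)+\log\int v\,d\sigma+\frac1n\,\frac{\int a_1v\,d\sigma}{\int v\,d\sigma}+O(n^{-2}),
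\end{equation}
where
\begin{equation}\label{eq:a1hyp}
\begin{aligned}
a_1(\sigma)={}&\frac{\chi_4}{8\chi_2^2}-\frac{5\chi_3^2}{24\chi_2^3}-D\Big(\frac14+\frac{\chi_2}{4\chi_1^2}+\frac{\chi_3}{\chi_2^2}-\frac2{\chi_1}\Big)\\
&+\frac D{2\chi_1^2}\Big(D(D-1)(D-2)\,\omega-(D-1)\frac{(\chi_2-2\chi_1)^2}{\chi_2}-\frac{(\chi_1-D)^2}{D-1}\Big).
\end{aligned}
\end{equation}
If instead the parameters are confined to this set and all sequences are encoded, then \eqref{eq:full} holds with $c_0=\mathrm V_{\mathcal H}(R)\int v\,d\sigma$ and
\begin{equation}\label{eq:c1hyp}
c_1=\sqrt{\frac\pi2}\Big(\mathrm V_{\mathcal H}'(R)\int\frac v{\sqrt\iota}\,d\sigma+\mathrm V_{\mathcal H}(R)\big[\iota(\sigma_{\min})^{D/2}+\iota(\sigma_{\max})^{D/2}\big]\Big).
\end{equation}
\end{cor}
The computation is in Appendix~\ref{ap:hyp}.

\begin{remark}
The first three terms of \eqref{eq:hyp} are those of \cite[Corollary 4]{FSY}, except that $\iota=\xi'/(D\sigma\xi)$ is printed there with $\sigma^2$ in place of $\sigma$. The Fisher information computed in \cite{FSY} agrees with ours.
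\end{remark}

\begin{remark}[Comparison with flat space]
In $\R^D$, $r\coth r$ is replaced by 1 and $(\chi_1,\dots,\chi_4)=(D,2D,8D,48D)$. The second line of \eqref{eq:a1hyp} vanishes and the first equals $-D/4-1/2-1/(6D)$. This matches the exact Euclidean PC \cite[Section 6]{dowty}. The boundary behaves differently in the two spaces. Since $\mathrm V_{\mathcal H}'\ge(D-1)\mathrm V_{\mathcal H}$, the contribution of the sphere $d(\mu,o)=R$ to $c_1/c_0$ stays bounded below as $R$ grows. In flat space it decays like $1/R$.
\end{remark}

\section{Conclusion}\label{sec:con}
The $o(1)$ remainder in the Rm-NML code-length has a complete asymptotic expansion for regular i.i.d.\ models, whether or not they are exponential families. Its first terms are determined by the curvatures and the skewness of the model and by the shape of its boundary. We have not treated dependent data or a dimension that grows with $n$. Densities that fail to be $C^2$ in the parameter, such as the R-GD on a sphere, also remain open.

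\appendices
\section{Localization of the MLE}\label{ap:loc}
In Appendices~\ref{ap:loc}--\ref{ap:exp} we assume (C1)--(C3) and say explicitly where (C4) is used. We write $\ell_n,S_n,H_n,M_n$ for the sums of $\ell,s,h,M$ over the sample, and
\[
\hat p=\pv(x^n\mid\hat\theta),\qquad \C_n=\C_n(\Theta)\ge1,\qquad \C_n[w]=\int w(\hat\theta)\,\hat p\,d\vol(x^n).
\]
Constants $C$ do not depend on $n$. The symbol $O(n^{-\infty})$ means $O(n^{-q})$ for every $q$.

We use three standard facts about a function $f(x,\theta')$ bounded by $CM(x)^q$.
\begin{enumerate}
\item If $f$ is continuous in $\theta'$, then $\E_\theta f(x,\theta')$ is jointly continuous. Indeed, $\theta\mapsto P_\theta$ is continuous in total variation by Scheff\'e's lemma, and the claim follows from the Cauchy--Schwarz inequality and dominated convergence.
\item If $f$ is $C^1$ with derivative bounded in the same way, then $\partial_a\E_\theta f(x,\theta)=\E_\theta[\partial_af+fs_a]$. This follows from fact 1) and Fubini's theorem along segments. Hence $\E_\theta s=0$ and $\E_\theta h=I$, and $I$ is $C^1$ with Christoffel symbols
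\begin{equation}\label{eq:chris}
\Gamma_{ab,c}=\E_\theta\big[(\partial_a\partial_b\ell+\tfrac12s_as_b)s_c\big].
\end{equation}
\item The sample mean of $f(\cdot,\theta')$ deviates from its $P_\theta$-expectation by a fixed amount with probability $O(n^{-\infty})$, uniformly in $\theta,\theta'$. This follows from Markov's inequality and the Marcinkiewicz--Zygmund bound $\E|\sum_{i\le n}X_i|^{2j}\le C_jn^j\E|X_1|^{2j}$ for centered i.i.d.\ variables.
\end{enumerate}

Fix a chart, identified with a relatively open $U\subset\mathcal O$, and a compact $W\subset U$. Put $Q(\theta,\rho)=\{\theta'\in\mathcal O:|\theta'-\theta|\le\rho\}$, a convex set, and $W_\rho=\bigcup_{\theta\in W}Q(\theta,\rho)$. By fact 1) and (C3), we can choose $r,\beta>0$ such that $W_{3r}\subset U$ and
\[
\E_\theta h(x,\theta')\ge2\beta\,\Id\qquad\text{for }\theta\in W_r,\ \theta'\in Q(\theta,2r).
\]
Multiplying $M$ by a constant, we may assume $|s|,\|h\|\le M$ in these coordinates on $W_{3r}$. Put $L=1+\sup_\theta\E_\theta M$. Define sets of sequences by
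\begin{align*}
G_\theta&=\{M_n\le Ln,\ \hat\theta\in Q(\theta,r),\ H_n\ge\beta n\,\Id\text{ on }Q(\theta,2r)\},\\
G&=\{M_n\le Ln,\ \hat\theta\in W_r,\ H_n\ge\beta n\,\Id\text{ on }Q(\hat\theta,r)\}.
\end{align*}

\begin{lem}\label{lem:loc}
Uniformly in $\theta\in W_r$, we have $\E_\theta[M_n^k\mathbf 1_{G_\theta^c}]=O(n^{-\infty})$. Moreover, $\C_n<\infty$ and
\begin{equation}\label{eq:bad}
\int_{\{\hat\theta\in W\}\setminus G}\hat p\,d\vol=O(n^{-\infty}).
\end{equation}
\end{lem}
\begin{proof}
Since $\E_\theta M_n^{2k}=O(n^{2k})$, the first claim follows from Cauchy--Schwarz once we show that each requirement in $G_\theta$ fails with probability $O(n^{-\infty})$. For $M_n\le Ln$ this is fact 3).

The Kullback--Leibler divergence $\E_\theta[\ell(\theta)-\ell(\theta')]$ is continuous, and positive for $\theta\ne\theta'$. By compactness it is at least some $3b>0$ for $\theta\in W_r$ and $\theta'\in\Theta\setminus Q(\theta,r)$. Take a $(b/L)$-net of $\Theta\setminus Q(\theta,r)$ whose size is bounded independently of $\theta$. By fact 3), outside an event of probability $O(n^{-\infty})$ we have $\ell_n(\theta)-\ell_n(\theta')\ge2bn$ on the net and $M_n\le Ln$. As $\ell_n$ is $M_n$-Lipschitz, the difference is then at least $bn$ everywhere outside $Q(\theta,r)$. Hence $\hat\theta\in Q(\theta,r)$.

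Let $o_\rho(x)\le2M(x)$ be the modulus of continuity of $h(x,\cdot)$ on $W_{3r}$ at scale $\rho$. The continuous functions $\theta\mapsto\E_\theta o_\rho$ decrease to 0 as $\rho\downarrow0$. By Dini's theorem they are at most $\beta/4$ for some $\rho$. Outside an event of probability $O(n^{-\infty})$, the sample mean of $o_\rho$ is at most $\beta/2$, and $H_n\ge\frac32\beta n\,\Id$ on a $\rho$-net of $Q(\theta,2r)$ of bounded size. This gives the last requirement.

If $\hat\theta\in W$, then $\pv(x^n\mid\theta)\ge e^{-r}\hat p$ on $Q(\hat\theta,r/M_n)\subset W_r$. This set has volume at least $M_n^{-k}/C$, so
\[
\hat p\le CM_n^k\int_{Q(\hat\theta,r/M_n)}\pv(x^n\mid\theta)\,d\theta .
\]
If also $x^n\notin G$, then $x^n\notin G_\theta$ for every $\theta$ in this integral. By Tonelli's theorem the left side of \eqref{eq:bad} is at most $C\int_{W_r}\E_\theta[M_n^k\mathbf 1_{G_\theta^c}]\,d\theta=O(n^{-\infty})$. Without the indicator, the same bound gives $\C_n(W)<\infty$. Finitely many such sets $W$ cover $\Theta$.
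\end{proof}

\section{A smoothed integral formula for PC}\label{ap:smooth}
Put $\varphi(t)=\E_\theta e^{it\cdot s}$ and $\psi=\log\varphi$ near $t=0$. By (C2), all derivatives of $\varphi$ are bounded uniformly in $\theta\in W$. As $\nabla^2\psi(0)=-I$, we can choose $\delta>0$ such that
\begin{equation}\label{eq:delta}
|\varphi(t)-1|\le\tfrac12,\qquad\operatorname{Re}\nabla^2\psi(t)\le-\beta\,\Id\qquad(|t|\le\delta,\ \theta\in W).
\end{equation}
Let $K\ge0$ be an even Schwartz function on $\R^k$ with $\int K=1$ and $K(0)>0$, whose Fourier transform $\hat K$ is supported in the unit ball. The normalized square of the Fourier transform of a small even bump function will do. Put $K_\varepsilon(y)=\varepsilon^{-k}K(y/\varepsilon)$. Fix $N$ and take
\begin{equation}\label{eq:eps}
\varepsilon=n^{-N}\ \text{ if (C4) is assumed},\qquad\varepsilon=1/\delta\ \text{ otherwise}.
\end{equation}
In both cases $\varepsilon^2=O(\varepsilon)$, and $O(n^{-\infty})$ is absorbed in $O(\varepsilon/n)$.

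For $J\subset\{1,\dots,k\}$, define a face and a truncated normal cone by
\begin{align*}
F_J&=\{\theta\in\mathcal O:\theta_a<0\text{ for }a\in J,\ \theta_a=0\text{ for }a\notin J\},\\
\Lambda_J&=\{\lambda\in\R^k:\lambda_a=0\text{ for }a\in J,\ 0\le\lambda_a\le(L+\beta r)n\text{ for }a\notin J\}.
\end{align*}
A subscript $J$ on a matrix denotes the principal submatrix. Empty determinants are 1, and zero-dimensional integrals are evaluations. For a measurable $w:\Theta\to[0,1]$ vanishing outside $W$, put
\begin{align}
g_J(\theta,y)&=\E_\theta\big[K_\varepsilon(S_n(\theta)-y)\det H_n(\theta)_J\big],\\
\mathcal D_n[w]&=\sum_J\int_{F_J}w(\theta)\int_{\Lambda_J}g_J(\theta,\lambda)\,d\lambda\,d\theta .\label{eq:D}
\end{align}
For $x^n\in G$ and $y\in\R^k$, let $\theta_y$ be the unique maximizer of the strongly concave function $\ell_n(\theta)-y\cdot\theta$ on $Q(\hat\theta,r)$.

\begin{lem}\label{lem:cv}
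We have $|\theta_y-\hat\theta|\le|y|/(\beta n)$ and, uniformly in $w$,
\[
\mathcal D_n[w]=\int_G\hat p\int_{|y|<\beta rn}K_\varepsilon(y)\,w(\theta_y)\,dy\,d\vol+O(\varepsilon\C_n/n).
\]
\end{lem}
\begin{proof}
Let $x^n\in G$ and $e=\theta_y-\hat\theta$. Optimality gives $S_n(\hat\theta)\cdot e\le0$ and $(S_n(\theta_y)-y)\cdot e\ge0$. Hence
\[
\beta n|e|^2\le(S_n(\hat\theta)-S_n(\theta_y))\cdot e\le-y\cdot e,
\]
which proves the first claim. Comparing the values of $\ell_n(\theta)-y\cdot\theta$ at the two points gives
\begin{equation}\label{eq:loss}
0\le\ell_n(\hat\theta)-\ell_n(\theta_y)\le-y\cdot e\le|y|^2/(\beta n).
\end{equation}

Write \eqref{eq:D} as an integral over $(x^n,\theta,\lambda)$, and keep only the part where $x^n\in G$ and $\theta\in Q(\hat\theta,r)$. For $\theta\in W$ this part contains $G_\theta$. By Lemma~\ref{lem:loc}, the discarded part is at most $C\varepsilon^{-k}n^k\sup_{\theta\in W}\E_\theta[M_n^k\mathbf 1_{G_\theta^c}]=O(n^{-\infty})$ in absolute value.

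Now fix $x^n\in G$ and consider the map
\[
(\theta,\lambda)\mapsto y=S_n(\theta)-\lambda\qquad\text{on}\quad\bigcup_J\big(F_J\cap Q(\hat\theta,r)\big)\times\Lambda_J .
\]
Since $\lambda$ is an outward normal to $\mathcal O$ at $\theta$, concavity forces $\theta=\theta_y$. So the map is injective. On the $J$-th piece it is $C^1$ with block triangular derivative, and its Jacobian has absolute value $\det H_n(\theta)_J>0$.

The image $Y$ contains the ball $|y|<\beta rn$. Indeed, for such $y$ we have $|\theta_y-\hat\theta|<r$, so $\theta_y$ is a local maximizer on $\mathcal O$. If $\theta_y\in F_J$, the first-order conditions and $|S_n|\le Ln$ give $S_n(\theta_y)-y\in\Lambda_J$.

By Fubini's theorem and this change of variables,
\[
\mathcal D_n[w]=\int_G\int_YK_\varepsilon(y)\,w(\theta_y)\,\pv(x^n\mid\theta_y)\,dy\,d\vol+O(n^{-\infty}).
\]
The region $|y|\ge\beta rn$ contributes at most $C\hat p\,\varepsilon/n$ to the inner integral. By \eqref{eq:loss}, replacing $\pv(x^n\mid\theta_y)$ by $\hat p$ changes it by at most $C\hat p\,\varepsilon^2/n$. Integration over $G$ finishes the proof.
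\end{proof}

\section{Asymptotic expansion of PC}\label{ap:exp}
Fix $J$ and let $d=|J|$. Expand $\det(H_n)_J$ into products of $d$ entries, and each entry into its $n$ summands. Each of the resulting $d!\,n^d$ terms involves at most $d$ observations. By independence,
\begin{equation}\label{eq:high}
\big|\E_\theta[e^{it\cdot S_n}\det(H_n)_J]\big|\le Cn^d|\varphi(t)|^{n-d}.
\end{equation}
Group the terms according to which sample indices coincide. A pattern with $b$ distinct indices occurs $n(n-1)\cdots(n-b+1)$ times. For $|t|\le\delta$ this gives
\begin{equation}\label{eq:R}
\E_\theta[e^{it\cdot S_n}\det(H_n)_J]=n^d\varphi(t)^n\sum_{l=0}^dn^{-l}R_l(t),\qquad R_0(t)=\det\frac{\E_\theta[h_Je^{it\cdot s}]}{\varphi(t)}.
\end{equation}
Each $R_l$ is a polynomial in quantities $\E_\theta[m(h)e^{it\cdot s}]/\varphi(t)$, where $m$ is a monomial. So all its derivatives are uniformly bounded. For $|\tau u|\le\delta$, define
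\begin{equation}\label{eq:Phi}
\Phi(\tau,u)=\exp\big(\tau^{-2}\psi(\tau u)\big)\sum_l\tau^{2l}R_l(\tau u).
\end{equation}
The exponent equals $\int_0^1(1-v)\nabla^2\psi(v\tau u)[u,u]\,dv$, so $\Phi$ is smooth at $\tau=0$. Let $\Phi_j(u)$ be the coefficient of $\tau^j$ in its Taylor series, and put
\begin{equation}\label{eq:f}
f_{J,j}(\theta,z)=(2\pi)^{-k}\int e^{-iu\cdot z}\Phi_j(u)\,du .
\end{equation}
Each $\Phi_j$ is a polynomial times $e^{-u^\top Iu/2}$. Hence $f_{J,j}$ is a polynomial times the density of $\mathcal N(0,I(\theta))$. Its coefficients are determined by finitely many moments of $(s,h)$ and are continuous in $\theta$. The identities $\Phi(\tau,-u)=\overline{\Phi(\tau,u)}$ and $\Phi(-\tau,-u)=\Phi(\tau,u)$ show that $f_{J,j}$ is real and that $f_{J,j}(\theta,0)=0$ for odd $j$.

\begin{lem}\label{lem:edge}
Uniformly in $\theta\in W$ and $z\in\R^k$,
\[
g_J(\theta,\sqrt n\,z)=n^{d-k/2}\Big[\sum_{j<N}n^{-j/2}f_{J,j}(\theta,z)+O(n^{-N/2}+\varepsilon/n)\Big].
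\]
\end{lem}
\begin{proof}
Fourier inversion gives
\[
g_J(\theta,y)=(2\pi)^{-k}\int_{|t|\le1/\varepsilon}\hat K(\varepsilon t)\,e^{-it\cdot y}\,\E_\theta[e^{it\cdot S_n}\det(H_n)_J]\,dt .
\]
The range $|t|>\delta$ is empty if $\varepsilon=1/\delta$. Under (C4) its contribution is exponentially small by \eqref{eq:high}. After the substitution $t=u/\sqrt n$, the remaining part is
\[
n^{d-k/2}(2\pi)^{-k}\int_{|u|\le\delta\sqrt n}\hat K(\varepsilon u/\sqrt n)\,e^{-iu\cdot z}\,\Phi(n^{-1/2},u)\,du .
\]
By \eqref{eq:delta}, the exponent in \eqref{eq:Phi} has real part at most $-\beta|u|^2/2$. Its $j$-th derivative in $\tau$ is $O(|u|^{j+2})$. Therefore $|\partial_\tau^j\Phi|\le C_j(1+|u|)^{3j}e^{-\beta|u|^2/2}$ whenever $|\tau u|\le\delta$. Since $\hat K(t)=1+O(|t|^2)$, replacing $\hat K$ by 1 changes the integral by $O(\varepsilon^2/n)$. Taylor's theorem in $\tau$ costs $O(n^{-N/2})$. Extending the integrals of the $\Phi_j$ to $\R^k$ costs $O(n^{-\infty})$.
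\end{proof}

Insert Lemma~\ref{lem:edge} into \eqref{eq:D} with $\lambda=\sqrt n\,z$. The set $\Lambda_J$ has volume $O(n^{k-d})$, so the remainder contributes $O(n^{k/2}(n^{-N/2}+\varepsilon/n))$. In the main terms, Gaussian decay lets us extend the $z$-integral to the cone $Z_J=\{z\ge0:z_a=0\text{ for }a\in J\}$. The $(J,j)$ term carries the power $n^{(d-j)/2}$. Thus
\begin{equation}\label{eq:Dexp}
\mathcal D_n[w]=\Big(\frac n{2\pi}\Big)^{k/2}\Big[\sum_{j<N}n^{-j/2}\int w\,dm_j+O(n^{-N/2}+\varepsilon/n)\Big].
\end{equation}
Here $m_j$ is the signed measure that vanishes on faces of codimension greater than $j$ and, on a face $F_J$ of codimension $q\le j$, has the continuous density
\begin{equation}\label{eq:m}
(2\pi)^{k/2}\int_{Z_J}f_{J,j-q}(\theta,z)\,dz .
\end{equation}

\begin{lem}\label{lem:comp}
Let $\zeta:\Theta\to[0,1]$ be Lipschitz and vanish outside $W$. Let $B$ be admissible or equal to $\Theta$. Then
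\[
\C_n[\zeta\mathbf 1_B]=\mathcal D_n[\zeta\mathbf 1_B]+O(\varepsilon n^{k/2-1}).
\]
\end{lem}
\begin{proof}
We have $|\zeta(\theta_y)-\zeta(\hat\theta)|\le C|y|/n$. Lemma~\ref{lem:cv} and \eqref{eq:bad} therefore give $\C_n[\zeta]=\mathcal D_n[\zeta]+O(\varepsilon\C_n/n)$. Sum this over a finite smooth partition of unity subordinate to charts, using a common $\delta$. By \eqref{eq:Dexp} we get $\C_n=O(n^{k/2})+O(\C_n/n)$. As $\C_n$ is finite, $\C_n=O(n^{k/2})$. This settles the case $B=\Theta$.

Let $B$ be admissible, and let $E_t$ be the closed $t$-neighborhood of $\partial B$. We claim that
\begin{equation}\label{eq:shell}
\C_n(E_t)\le Ctn^{k/2}\qquad(t\ge\varepsilon/n).
\end{equation}
Since $\C_n=O(n^{k/2})$, it suffices to treat $t$ below a small constant. If $x^n\in G$, $\hat\theta\in E_t$ and $|y|\le\varepsilon$, then $\theta_y\in E_{C't}$ for a constant $C'$. Restricting the nonnegative integrand of Lemma~\ref{lem:cv} to such $x^n$ and $y$ gives
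\[
\C_n[\zeta\mathbf 1_{E_t}]\int_{|y|\le1}K(y)\,dy\le\mathcal D_n[\zeta\mathbf 1_{E_{C't}}]+O(\varepsilon n^{k/2-1}).
\]
For small $t$, the set $E_{C't}$ lies in $\Theta_0$ and has volume $O(t)$. Only $J=\{1,\dots,k\}$ then contributes, and $g_J=O(n^{k/2})$ by Lemma~\ref{lem:edge}. Summing over the partition of unity proves \eqref{eq:shell}.

If $\mathbf 1_B$ differs at $\hat\theta$ and $\theta_y$, the segment between them meets $\partial B$. For $w=\zeta\mathbf 1_B$ it follows that
\[
|w(\theta_y)-w(\hat\theta)|\le C|y|/n+\mathbf 1\{\hat\theta\in E_{C(|y|+\varepsilon)/n}\}.
\]
By \eqref{eq:shell}, the integral of the right side against $\hat p\,K_\varepsilon(y)$ is $O(\varepsilon n^{k/2-1})$. Lemma~\ref{lem:cv} and \eqref{eq:bad} conclude the proof.
\end{proof}

\begin{proof}[Proof of the expansions in Theorem~\ref{thm:main}]
By Lemma~\ref{lem:comp}, \eqref{eq:Dexp} holds with $\C_n[w]$ on the left for $w=\zeta\mathbf 1_B$. Under (C4) the remainder is $O(n^{-N/2})$ for every $N$. The quantity $\C_n[\zeta]$ does not depend on a chart, and asymptotic coefficients are unique. So the measures $m_j$ of two charts agree on their overlap, and they define global measures on $\Theta$. On $\Theta_0$ we have $Z_J=\{0\}$, so $m_j$ vanishes there for odd $j$. Define $a_j$ by $dm_{2j}=a_j\,dV$ on $\Theta_0$, and put $c_j=m_j(\Theta)$. A partition of unity now gives \eqref{eq:full}, and gives \eqref{eq:int} when $N$ is replaced by $2N$.

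Without (C4), take $N=2$. The remainder is $O(1/n)$ and only $m_0,m_1$ occur. They are identified in the first part of Appendix~\ref{ap:coef}, in an arbitrary chart and without (C4).
\end{proof}

\section{Computation of the coefficients}\label{ap:coef}
\subsection{The leading term on each face}
Let $X\sim\mathcal N(0,I(\theta))$. Then $f_{J,0}$ is $\det I_J$ times the density of $X$. By \eqref{eq:m}, on a face of codimension $q$ the measure $m_q$ has density
\[
(2\pi)^{q/2}\sqrt{\det I_J}\;P(X_a\ge0\text{ for }a\notin J\mid X_a=0\text{ for }a\in J).
\]
The probability is 1 for $q=0$ and $1/2$ for $q=1$. For $q=2$, the inverse of the conditional covariance is $(I^{-1})_{J^c}$. This is the Gram matrix of the outward normals $\operatorname{grad}\theta_a$, $a\notin J$. The conditional correlation is therefore $-\cos\alpha$, and the probability is $\frac14+\frac1{2\pi}\arcsin(-\cos\alpha)=\alpha/(2\pi)$. This gives $a_0$, $c_0$, $c_1$ and the last term of \eqref{eq:c2}.

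The two remaining densities are continuous and chart-independent. We may therefore compute each at a given point in a convenient chart.

\subsection{The second boundary term}
At a point of $\Theta_1$, choose a chart in which $\Theta$ is locally $\{\theta_k\le0\}$ and $I=\Id$ at the point. Then $\nu=e_k$ and $J=\{1,\dots,k-1\}$. From \eqref{eq:R} and \eqref{eq:Phi},
\[
\Phi_1(u)=e^{-|u|^2/2}\Big(\tfrac16T(iu,iu,iu)+\sum_{a<k}\E[h_{aa}\,iu\cdot s]\Big).
\]
Fourier inversion gives, for real $z$,
\[
(2\pi)^{k/2}f_{J,1}(\theta,ze_k)=e^{-z^2/2}\Big(\frac{z^3-3z}6T_{kkk}-\frac z2\sum_{a<k}T_{aak}+z\sum_{a<k}\E[h_{aa}s_k]\Big).
\]
The integrals of $ze^{-z^2/2}$ and $z^3e^{-z^2/2}$ over $(0,\infty)$ are 1 and 2. By \eqref{eq:chris}, the density of $m_2$ is
\[
-\tfrac16T_{kkk}-\sum_{a<k}\Gamma_{aa,k}=\kappa-\tfrac16T(\nu,\nu,\nu).
\]

\subsection{The interior term}
At a point of $\Theta_0$, a linear change of coordinates gives $I=\Id$. A quadratic change adds an arbitrary linear combination of the scores to each $h_{ab}$, so we may also arrange $\E[h_{ab}s_c]=0$. Put $b=h-\Id$, so that $A=-b$. Then
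\[
R_0(t)=1-\tfrac12\E[(\tr b)(t\cdot s)^2]+O(|t|^3).
\]
Expanding $\E\det(\Id+n^{-1}\sum_ib(x_i))$ to order $1/n$ gives $R_1(0)=\frac12\E[(\tr b)^2-\tr b^2]$. Hence
\[
e^{|u|^2/2}\Phi_2(u)=\frac{\E(u\cdot s)^4-3|u|^4}{24}-\frac{T(u,u,u)^2}{72}-\frac12\E[(\tr b)(u\cdot s)^2]+R_1(0).
\]
By \eqref{eq:f} and \eqref{eq:m}, $a_1$ is the mean of this polynomial over a standard Gaussian $u$. Put $\bar T_c=\sum_aT_{aac}$. Wick's formula shows that $T(u,u,u)^2$ has mean $6\|T\|^2+9|\bar T|^2$. Therefore
\begin{equation}\label{eq:a1raw}
a_1=\frac{\E|s|^4-k^2-2k}8-\frac{|\bar T|^2}8-\frac{\|T\|^2}{12}-\frac12\E[(\tr b)|s|^2]+\frac12\E(\tr b)^2-\frac12\|A\|^2 .
\end{equation}
In these coordinates $\eta=-\tr b+\frac12(|s|^2-k-\bar T\cdot s)$, and so
\[
\|\eta\|^2=\E(\tr b)^2-\E[(\tr b)|s|^2]+\tfrac14\big(\E|s|^4-k^2-|\bar T|^2\big).
\]
Substitution into \eqref{eq:a1raw} gives \eqref{eq:a1}. This completes the proof of Theorem~\ref{thm:main}.\qed

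\section{Proofs for Riemannian data spaces}\label{ap:ver}
\begin{proof}[Proof of Proposition~\ref{prop:cramer}]
For a unit tangent vector $u$ at $\theta$, put $F(x)=u\cdot s(x,\theta)$. Fix one such pair $(\theta_0,u_0)$. By (C3) its function $F$ is not constant. As $\mathcal X$ is connected, some partial derivative of $F$, say $\partial F/\partial x_1$, is nonzero at some point of some chart. So there is a closed coordinate box on which $|\partial F/\partial x_1|$ and the coordinate density of $P_\theta$ lie between two positive constants, for all $(\theta,u)$ near $(\theta_0,u_0)$.

Let $\lambda\ge\delta$, and let $\phi$ be an argument of $\E_\theta e^{i\lambda F}$. Restrict the expectation below to the box, and substitute $v=F(x)$ on each line in the $x_1$-direction. For some $c,l>0$ we obtain
\[
1-|\E_\theta e^{i\lambda F}|=\E_\theta[1-\cos(\lambda F-\phi)]\ge c\inf_a\int_a^{a+l}(1-\cos\lambda v)\,dv=cl\Big(1-\frac{|\sin(\lambda l/2)|}{\lambda l/2}\Big).
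\]
This is bounded away from zero for $\lambda\ge\delta$. Compactness of the unit tangent bundle of $\Theta$ gives (C4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hom}]
An isometry taking $\mu$ to $\mu'$ preserves distance and volume, and it carries normal coordinates at $\mu$ to normal coordinates at $\mu'$. In these coordinates, $(s,h)$ has the same law at $(\mu,\gamma)$ as at $(\mu',\gamma)$. Hence the $a_j$ and $v=\sqrt{\det I}$ do not depend on $\mu$. Now take logarithms in \eqref{eq:int}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rgd}]
A homogeneous space is complete and has bounded curvature. By the Cartan--Hadamard theorem, $d^2$ is smooth on $\mathcal M\times\mathcal M$. By the Hessian and volume comparison theorems \cite{petersen}, the Hessian of $\mu\mapsto d(x,\mu)^2/2$ has eigenvalues between 1 and $1+Cd(x,\mu)$, and the volume of balls grows at most exponentially. Thus $\xi$ is finite and smooth, and (C2) holds with $M(x)=C(1+d(x,o)^2)$.

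The mode of the density determines $\mu$, and its decay then determines $\sigma$. This gives (C1). In the variable $z=\exp_\mu^{-1}x$, a linear combination of the scores has the form $u\cdot z+c(|z|^2-\E|z|^2)$. It vanishes identically only if $u=0$ and $c=0$, which gives (C3). Proposition~\ref{prop:cramer} gives (C4).

A maximizer in $\Theta_0$ is a critical point of the likelihood. Its component $\mu$ is then the unique minimizer of the strictly geodesically convex function $\sum_id(x_i,\mu)^2$. For this $\mu$, the log-likelihood is strictly concave in $-1/(2\sigma^2)$. So the critical point is the unique global maximizer. Conversely, a global maximizer in $\Theta_0$ is a maximizer over $\Theta$.
\end{proof}

\section{Computation for the hyperbolic Gaussian distribution}\label{ap:hyp}
\begin{proof}[Proof of Corollary~\ref{cor:hyp}]
Take $\Theta$ with a larger radius and a larger interval. By Proposition~\ref{prop:rgd}, the restricted PC is $\C_n(B)$ for an admissible product $B$, and Theorem~\ref{thm:hom} applies. For the second assertion, take $\Theta=B$ in Theorem~\ref{thm:main}. It remains to compute the Fisher metric and $a_1$.

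Write $x=\exp_\mu(ru)$. The direction $u$ is uniform on the unit sphere and independent of $r$. Put
\[
y=r^2/\sigma^2,\qquad Y=\frac{y-\chi_1}{\sqrt{\chi_2}},\qquad\rho=r\coth r,\qquad\Delta=1+(D-1)\rho .
\]
In normal coordinates, the scores for $\mu$ are $ru_a/\sigma^2$, and the score for $\sigma$ is $(y-\chi_1)/\sigma$. The Fisher metric is therefore $\iota\,g_{\mathcal H^D}+\chi_2\sigma^{-2}d\sigma^2$. This gives $v$, $c_0$ and \eqref{eq:c1hyp}.

The orthonormalized scores are $s_0=Y$ and $s_a=\sqrt{Dy/\chi_1}\,u_a$ for $1\le a\le D$. Up to permutation of indices, the nonzero entries of $T$ are $T_{000}=\chi_3/\chi_2^{3/2}$ and $T_{0aa}=\sqrt{\chi_2}/\chi_1$. Hence
\begin{equation}\label{eq:h1}
\|T\|^2=\chi_3^2/\chi_2^3+3D\chi_2/\chi_1^2 .
\end{equation}

Use $-1/(2\sigma^2)$ as the scale coordinate. Every second derivative of $\ell$ involving it is a constant or a multiple of a score, so $\Pi$ annihilates it. The Hessian of $r^2/2$ in $\mu$ is
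\[
uu^\top+\rho(\Id-uu^\top)=\frac\Delta D\Id+(1-\rho)\Big(uu^\top-\frac{\Id}D\Big).
\]
The traceless part is orthogonal to all functions of $r$ and to all scores. Put $X=(D/\chi_1)\Pi\Delta$ and $Z=\Pi|s|^2=Y^2-1-T_{000}Y$. Then
\begin{equation}\label{eq:h2}
\eta=-X+\frac Z2,\qquad\|A\|^2=\frac{\E X^2}D+\frac{D(D-1)}{\chi_1^2}\E(\rho-1)^2,\qquad\E Z^2=\frac{\chi_4}{\chi_2^2}+2-\frac{\chi_3^2}{\chi_2^3}.
\end{equation}

For a polynomial $F$, the derivative of $F(y)\,r\,e^{-y/2}\sinh^{D-1}r$ integrates to zero over $r\in(0,\infty)$. This yields
\[
\E[\Delta F(y)]=\E[yF(y)-2yF'(y)].
\]
Taking $F=1$, $F=y-\chi_1$ and $F=Z$ gives
\[
\E\Delta=\chi_1,\qquad\operatorname{Cov}(\Delta,y)=\chi_2-2\chi_1,\qquad\E[\Delta Z]=2\chi_1\chi_3/\chi_2^2-4 .
\]
Consequently,
\begin{equation}\label{eq:h3}
\begin{gathered}
\E(\rho-1)^2=\omega+\frac{(\chi_1-D)^2}{(D-1)^2},\qquad\E[XZ]=2D\Big(\frac{\chi_3}{\chi_2^2}-\frac2{\chi_1}\Big),\\
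\E X^2=\frac{D^2}{\chi_1^2}\Big((D-1)^2\omega-\frac{(\chi_2-2\chi_1)^2}{\chi_2}\Big).
\end{gathered}
\end{equation}
Inserting \eqref{eq:h1}--\eqref{eq:h3} into \eqref{eq:a1} with $k=D+1$ gives \eqref{eq:a1hyp}.
\end{proof}

\end{document}
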